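# VALID UPPER BOUNDS FOR STOCHASTIC MATHEMATICAL PROGRAMS WITH COMPLEMENTARITY CONSTRAINTS, AND $C^2$-STABLE SOLUTIONS OF INDEX ZERO

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when a sample can certify an upper bound on the optimal value of a stochastic mathematical program with complementarity constraints. For i.i.d. data on a box, with a known bound on their $C^r$ norm, we identify the best limit of a valid upper confidence bound and attain it at exponential rate. For a feasible problem, this limit is the optimal value exactly when the solution set is stable under $C^r$-small perturbations. The same condition characterizes exponential convergence of sample average approximation under all such distributions with the given mean.

At an isolated interior feasible point of a problem with as many constraints as variables, stability is equivalent to a nonzero topological index if $r=0$, or if $r=1$ and strict complementarity holds. Our main result is that this equivalence fails in each remaining case. In particular, we construct a quadratic map of $\mathbb R^{32}$ whose only zero has index $0$ and survives every $C^2$-small perturbation. We also show that, with four constraints and sufficiently many variables, each additional derivative strictly enlarges the class of problems whose optimal value can be certified.

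*Mathematics subject classification:* 90C15, 90C31, 90C33, 55M25.

*Key words:* Complementarity constraints, Sample average approximation, Confidence bounds, Exponential convergence, Topological index.

## 1. Introduction

The subject of this paper is the Stochastic Mathematical Program with Complementarity Constraints (SMPCC)

$$\min_{x\in\mathcal X}\ \mathbb E[f(x,\xi)]\quad\text{s.t.}\quad 0\le \mathbb E[F(x,\xi)]\perp \mathbb E[G(x,\xi)]\ge0. \tag{1.1}$$

Here $\mathcal X\subset\mathbb R^n$ is a compact box with nonempty interior, $f$ is real valued, and $F,G$ take values in $\mathbb R^m$. Replacing the expectations by averages over an i.i.d. sample $\xi^1,\dots,\xi^N$ gives the Sample Average Approximation (SAA) problem

$$\min_{x\in\mathcal X}\ \hat f_N(x)\quad\text{s.t.}\quad 0\le \hat F_N(x)\perp \hat G_N(x)\ge0. \tag{1.2}$$

The model is due to Birbil, Gürkan and Listes [4]. Meng and Xu [16] proved exponential convergence of weak stationary points of (1.2) under strict complementarity and a nonsingularity condition, and asked whether weaker conditions suffice. Further sufficient conditions were given by Liu, Xu and Lin [12] and, for a penalized scheme, by Liu, Xu and Ye [13]. Lew, Bonalli and Pavone [11] treated expectation equality constraints by relaxing them.

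Meng and Xu also proposed to validate a computed solution by statistical bounds, in the manner of [14]. Their upper bound estimates the true objective at a point which is feasible for a sampled problem. Such a point need not be feasible for (1.1), so the bound can fail. For example, let $f=x$, $F=x-\xi$ and $G=1$, with $\xi$ uniform on $\mathcal X=[0,1]$. The reported interval has zero width and lies at the sample mean. If the best of $M$ replications is used, it is below the optimal value with probability $1-2^{-M}$.

A valid upper bound has to certify that the unknown problem has a feasible point. The usual tool for proving that a solution survives a perturbation is the topological index [7], which also supplies the existence step in [16]. It is natural to expect that a nonzero index is exactly the right condition. We show that this depends on the smoothness of the data.

First, for data with a known $C^r$ bound, we prove that consistent valid upper bounds exist precisely when the solution set is stable under $C^r$-small perturbations. This is also the exact condition for SAA to converge exponentially under every admissible distribution with the given mean (Theorem 3.1 and Corollary 3.1).

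We then compare stability with the index at an isolated interior feasible point. For $n=m$, as in all the test problems of [16], a nonzero index always implies stability. The converse is settled as follows.

| Is a nonzero index necessary? | $r=0$ | $r=1$ | $r\ge2$ |
|---|---|---|---|
| With strict complementarity | yes | yes | no |
| In general | yes | no | no |

The principal result is the entry for $r\ge2$ with strict complementarity (Theorem 4.3). It concerns an ordinary system of quadratic equations. Finally, Theorem 5.1 shows that for $n>m$ no fixed number of derivatives captures all certifiable problems.

Whether a zero of index $0$ can be removed by a perturbation that is small together with its derivatives is a question going back at least to Simon and Titus [18], who treated $C^1$ perturbations; see also Anker [1]. Theorem 4.3 gives a negative answer for every $r\ge2$, including $r=\infty$, in dimension $32$. We know of no earlier smooth example.

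Several ingredients are known. Section 3 combines empirical Rademacher bounds [3] with the contamination argument of Bahadur and Savage [2] and Donoho [6]. The positive entries of the table are of classical type; see [8, 18]. Theorem 4.2 has a precedent in the linear complementarity problems of degree zero that are solvable for every right-hand side [5, Chapter 6]. The idea that a cone containing many lines can resist lower-order deformations comes from algebraic geometry [17].

Section 2 fixes the setting. Section 3 contains the statistical results, Section 4 establishes the table, and Section 5 treats higher derivatives.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\mathbb B_\rho$ for the closed ball of radius $\rho$ about the origin, and $\mathbf 1$ for a vector of ones. For an integer $r\ge0$, let $\|h\|_r$ be the largest supremum norm of a partial derivative of $h$ of order at most $r$. With this norm, $\mathcal C^r=C^r(\mathcal X;\mathbb R^{1+2m})$ is a separable Banach space.

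Data $h=(f,F,G)\in\mathcal C^r$ define a deterministic program. Its feasible set $Z(h)$ is the zero set of the *residual* $\min(F,G)$, taken componentwise. Let $\vartheta(h)$ be its optimal value, with $\vartheta(h)=+\infty$ if $Z(h)=\emptyset$, and let $S(h)$ be its set of optimal solutions. *Lower-level Strict Complementarity* (LSC) holds at $x\in Z(h)$ if $F_i(x)+G_i(x)>0$ for all $i$. Problems (1.1) and (1.2) have data

$$\bar h=\mathbb E[h(\cdot,\xi)],\qquad \hat h_N=\frac1N\sum_{i=1}^Nh(\cdot,\xi^i).$$

**Assumption 2.1.** *The observation $h(\cdot,\xi)$ is a random element of $\mathcal C^r$, and $\|h(\cdot,\xi)\|_r<B$ w.p.1 for a known constant $B$.*

Let $\mathcal P_r$ be the set of all laws on $\mathcal C^r$ satisfying this assumption. Some prior control of the tails is needed even for a scalar mean [2]. Fix $\alpha\in(0,1)$.

**Definition 2.1.** A measurable, extended real valued function $U$ of the $N$ observed functions is a *valid upper bound over $\mathcal P_r$* if $\operatorname{Prob}\{U\ge\vartheta(\bar h)\}\ge1-\alpha$ under every law in $\mathcal P_r$.

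**Definition 2.2.** A point or subset of $Z(h)$ is *$C^r$-stable* if each of its neighborhoods meets $Z(g)$ whenever $\|g-h\|_r$ is small enough. The *stable value* of $h$ is

$$\vartheta_r(h)=\lim_{\delta\downarrow0}\ \sup\{\vartheta(g):\|g-h\|_r<\delta\}.$$

Stability of a zero of a map $\Phi$ is defined in the same way. It is the special case $F=\Phi$, $G=\mathbf 1$, in which LSC holds. For smooth data we have $\vartheta_0\ge\vartheta_1\ge\dots\ge\vartheta$.

**Lemma 2.1.** *The function $\vartheta$ is lower semicontinuous. If $Z(h)\ne\emptyset$, then $\vartheta_r(h)=\vartheta(h)$ if and only if $S(h)$ is $C^r$-stable. In that case, for every neighborhood $O$ of $S(h)$, we have $\emptyset\ne S(g)\subset O$ for all $g$ near $h$. If $Z(h)$ is a single point which is not $C^r$-stable, then $\vartheta_r(h)=+\infty$.*

*Proof.* If $g_k\to h$ and $x_k\in Z(g_k)$, then every cluster point of $\{x_k\}$ belongs to $Z(h)$, and the objective values converge along the corresponding subsequence. By compactness, this gives lower semicontinuity and the last assertion.

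If $\vartheta_r(h)=\vartheta(h)<\infty$, then $\vartheta(g_k)\to\vartheta(h)$. So $S(g_k)$ is eventually nonempty and its points cluster only in $S(h)$. Conversely, stability applied to the neighborhoods $\{f<\vartheta(h)+\epsilon\}$ gives $\vartheta_r(h)\le\vartheta(h)$. ∎

An isolated interior zero of a continuous map $\Phi$ is *essential* if the restriction of $\Phi$ to a small sphere around it has no zero-free continuous extension to the ball. If $n=m$, Hopf's theorem says that this happens exactly when the *index* of the zero, that is, its local Brouwer degree, is nonzero.

**Lemma 2.2.** *Let the origin be an isolated zero of a $C^s$ map $\phi$, $s\ge0$. Suppose that it is not essential and that all derivatives of $\phi$ of order at most $s$ vanish there. Then for small $\rho>0$ there are $C^s$ maps $\phi_\rho$, equal to $\phi$ outside $\mathbb B_{2\rho}$ and zero-free on $\mathbb B_{2\rho}$, with $\|\phi_\rho-\phi\|_s\to0$ as $\rho\to0$.*

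*Proof.* Extend $\phi$ without zeros from the sphere of radius $\rho/2$ to its interior, and smooth the extension. This gives a zero-free $C^s$ map $\psi$ on $\mathbb B_{3\rho}$ which equals $\phi$ for $|x|\ge\rho$.

Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ on $\mathbb B_1$ and to $0$ outside $\mathbb B_2$. Put $\chi_\rho=\chi(\cdot/\rho)$. For $\tau>0$ the map

$$\phi_\rho=(1-\chi_\rho)\phi+\tau\chi_\rho\psi=(1-\chi_\rho+\tau\chi_\rho)\psi$$

has no zero in $\mathbb B_{3\rho}$. Since $|D^j\phi(x)|=o(|x|^{s-j})$ for $j\le s$, we have $\|\chi_\rho\phi\|_s\to0$. Choose $\tau$ so that $\tau\|\chi_\rho\psi\|_s\le\rho$. ∎

## 3. Exponential Convergence of Valid Upper Bounds

Let $\varepsilon_1,\dots,\varepsilon_N$ be independent uniform signs, and put

$$R_N=\mathbb E_\varepsilon\Big\|\frac1N\sum_{i=1}^N\varepsilon_ih(\cdot,\xi^i)\Big\|_r,\qquad \rho_N=2R_N+B\sqrt{\frac{18\log(1/\alpha)}N}.$$

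Let $L_N$ and $U_N$ be the infimum and the supremum of $\vartheta(g)$ over the open ball $\|g-\hat h_N\|_r<\rho_N$. They are semicontinuous functions of $(\hat h_N,\rho_N)$, hence measurable. We call a sequence of probabilities *exponentially small* if it is at most $Ce^{-\beta N}$, where $C,\beta>0$ do not depend on $N$.

**Theorem 3.1.** *Under every law in $\mathcal P_r$ the following hold.*

*(i) For every $N$, $\ \operatorname{Prob}\{L_N\le\vartheta(\bar h)\le\vartheta_r(\bar h)\le U_N\}\ge1-\alpha$.*

*(ii) $\operatorname{Prob}\{L_N<s\}$ is exponentially small for each $s<\vartheta(\bar h)$, and $\operatorname{Prob}\{U_N>t\}$ is exponentially small for each $t>\vartheta_r(\bar h)$.*

*(iii) Every valid upper bound $U$ over $\mathcal P_r$, at any sample size, satisfies $\operatorname{Prob}\{U\ge\vartheta_r(\bar h)\}\ge1-\alpha$.*

*Proof.* Let $\Delta_N=\|\hat h_N-\bar h\|_r$. Symmetrization gives $\mathbb E\Delta_N\le2\mathbb ER_N$. The strong law in a separable Banach space and bounded convergence give $\mathbb ER_N\to0$; see [10] for both facts.

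Changing one observation changes each of $Y=\Delta_N\pm2R_N$ by at most $6B/N$. McDiarmid's inequality [15] therefore gives

$$\operatorname{Prob}\{Y-\mathbb EY\ge u\}\le e^{-Nu^2/(18B^2)},\qquad u>0.$$

With the minus sign we obtain $\operatorname{Prob}\{\Delta_N\ge\rho_N\}\le\alpha$. When $\Delta_N<\rho_N$, the ball defining $L_N$ and $U_N$ is a neighborhood of $\bar h$. This proves (i).

With the plus sign we find that $\operatorname{Prob}\{\Delta_N+\rho_N\ge\delta\}$ is exponentially small for each $\delta>0$. Outside this event the ball lies within $\delta$ of $\bar h$. Now (ii) follows from lower semicontinuity and the definition of $\vartheta_r$.

For (iii), let $P$ be the given law, let $t<\vartheta_r(\bar h)$, and let $\eta\in(0,1)$. Choose $g$ with $\vartheta(g)>t$ and $\|g-\bar h\|_r<\eta(B-\|\bar h\|_r)$. Then $w=\bar h+(g-\bar h)/\eta$ has norm less than $B$. The law $P'=(1-\eta)P+\eta\delta_w$ belongs to $\mathcal P_r$ and has mean $g$. Hence

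$$(1-\eta)^NP^N\{U\le t\}\le (P')^N\{U<\vartheta(g)\}\le\alpha.$$

Let $\eta\downarrow0$ and then $t\uparrow\vartheta_r(\bar h)$. ∎

**Corollary 3.1.** *Let $\|h\|_r<B$ and $Z(h)\ne\emptyset$. The following are equivalent.*

*(a) $S(h)$ is $C^r$-stable.*

*(b) Under some law in $\mathcal P_r$ with mean $h$, some sequence of valid upper bounds over $\mathcal P_r$ converges to $\vartheta(h)$ in probability.*

*(c) Under every such law and for every $\epsilon>0$, both $L_N$ and $U_N$ are within $\epsilon$ of $\vartheta(h)$, except with exponentially small probability.*

*(d) Under every such law and for every $\epsilon>0$, problem (1.2) is feasible and all its optimal solutions are within $\epsilon$ of $S(h)$, except with exponentially small probability.*

*Proof.* By Lemma 2.1 and Theorem 3.1, (a) implies (c), (c) implies (b), and (b) implies (a). Lemma 2.1 and the above estimate for $\Delta_N$ show that (a) implies (d).

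Suppose that (a) fails. Then there are $\epsilon>0$ and data $g_j$, $j\ge1$, with $\|g_j-h\|_r<(B-\|h\|_r)/j$ and with no feasible point within $\epsilon$ of $S(h)$. Give each of $h\pm j(g_j-h)$ probability $1/(2j(j+1))$. This is a law in $\mathcal P_r$ with mean $h$.

Let $T_M$ be the sum of $M$ centered observations, and fix $K\ge1$. With probability $(K/(K+1))^M$ only indices $j\le K$ occur, and then $T_M$ lies in a fixed set of at most $(2M+1)^K$ points. By symmetry and the Cauchy–Schwarz inequality,

$$\operatorname{Prob}\{T_{2M}=0\}=\sum_w\operatorname{Prob}\{T_M=w\}^2\ge\Big(\frac K{K+1}\Big)^{2M}(2M+1)^{-K}.$$

For $N=2M+1$, the probability that $\hat h_N=g_N$ is at least this quantity divided by $2N(N+1)$. As $K$ is arbitrary, it is not exponentially small. So (d) fails. ∎

## 4. Stability and the Topological Index

By Corollary 3.1, both certification and exponential convergence come down to stability. The index of an isolated feasible point will mean its index as a zero of the residual.

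### 4.1. Cases in which topology decides

**Theorem 4.1.** *Let $x^*$ be an isolated point of $Z(h)$ in the interior of $\mathcal X$.*

*(i) The point $x^*$ is $C^0$-stable if and only if it is an essential zero of the residual.*

*(ii) If $n=m$, $h\in\mathcal C^1$ and LSC holds at $x^*$, then $x^*$ is $C^1$-stable if and only if its index is nonzero.*

*Proof.* Let $\Phi$ be the residual. A map uniformly close to $\Phi$ is homotopic to it, without zeros, on a given small sphere. This proves sufficiency in both parts.

Adding a map $e$ to both $F$ and $G$ changes the residual to $\Phi+e$. So necessity in (i) is Lemma 2.2 with $s=0$.

In (ii), LSC makes $\Phi$ continuously differentiable near $x^*$. Suppose that the index is zero. Then $D\Phi(x^*)$ has rank $k<n$. After a local $C^1$ change of variables and a linear change in the range, we have $x^*=0$ and

$$\Phi(u,w)=(u,\theta(u,w)),\qquad u\in\mathbb R^k,\quad D_w\theta(0,0)=0.$$

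The homotopy $(u,\theta(tu,w))$ shows that $\phi=\theta(0,\cdot)$ has an isolated zero of index $0$. Apply Lemma 2.2 to $\phi$ with $s=1$. Let $\kappa$ be a fixed smooth function with small support and $\kappa(0)=1$. Adding $(0,\kappa(u)(\phi_\rho-\phi)(w))$ to $\Phi$ leaves no zero in a fixed neighborhood of $x^*$, and this perturbation tends to zero in $C^1$. ∎

### 4.2. Failure without strict complementarity

**Theorem 4.2.** *In the variables $(x_1,x_2,x_3,t)\in[-1,1]^4$, let*

$$F_i=t-x_i,\quad G_i=t+x_i\quad(i=1,2,3),\qquad F_4=x_1x_2+x_2x_3+x_3x_1,\quad G_4=1.$$

*The origin is the only feasible point. It has index $0$ and is $C^1$-stable.*

*Proof.* The first three constraints define the rays $t(v,1)$, where $t\ge0$ and $v\in\{\pm1\}^3$. On them $F_4=3t^2$ if $v=\pm\mathbf 1$, and $F_4=-t^2$ otherwise. So only the origin is feasible. The residual is invariant under the orientation reversing map $(x,t)\mapsto(-x,t)$, so the index is $0$.

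Fix a small $\rho>0$, and let $\tilde F,\tilde G$ be sufficiently $C^1$-close to $F,G$. For $v\in\{\pm1\}^3$ and $i\le3$, let $(a_i^v,b_i^v)$ be $(\tilde F_i,\tilde G_i)$ if $v_i=1$, and $(\tilde G_i,\tilde F_i)$ otherwise.

By the contraction principle, for $|t|\le\rho$ the system $a^v(x,t)=0$ has a unique solution $x^v(t)\in[-2\rho,2\rho]^3$, and this curve is $C^1$-close to $tv$. Each function $b_i^v(x^v(t),t)$ is therefore $C^1$-close to $2t$. It is strictly increasing and has a zero in $(-\rho,\rho)$.

Take $v=\mathbf 1$. Let $t_0$ be the largest of these three zeros, attained at index $i$, and obtain $v'$ by changing the sign of $v_i$. By uniqueness, $x^{v'}(t_0)=x^v(t_0)$. At this point both $b^v$ and $b^{v'}$ are nonnegative. Hence both curves satisfy the first three perturbed constraints for $t_0\le t\le\rho$.

Together the curves form a path from a point near $\rho(v,1)$, where $\tilde F_4>0$, to a point near $\rho(v',1)$, where $\tilde F_4<0$. Since $\tilde G_4>0$, the path contains a feasible point. ∎

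### 4.3. Failure for quadratic equations

Let $g_1,\dots,g_4$ be a basis of $\mathbb F_2^4$, and let $g_5$ be their sum. The *Clebsch graph* has vertex set $\mathbb F_2^4$, with $i$ and $j$ adjacent when $i+j\in\{g_1,\dots,g_5\}$. Number its vertices $1,\dots,16$, and let $A$ be its adjacency matrix. For $x=(y,z)\in\mathbb R^{16}\times\mathbb R^{16}$ define

$$q(x)=\frac{|x|^2}{32}+y^TAy-z^TAz,\qquad Q_i(x)=x_i^2-q(x)\quad(1\le i\le32),\qquad\sigma(x)=y_1z_1.$$

**Theorem 4.3.** *For every sufficiently small $\delta>0$, the homogeneous quadratic map*

$$\Phi=Q+\delta\sigma\mathbf 1:\mathbb R^{32}\to\mathbb R^{32}$$

*has the origin as its only zero. This zero has index $0$ and is $C^2$-stable.*

The map $Q$ vanishes on many rays, and the term $\delta\sigma\mathbf 1$ assigns a sign to each ray. We shall show that any affine perturbation which is not a translation produces the opposite sign on some ray, closer to the origin. A zero then lies in between.

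We need four properties of the graph. They follow from the fact that the only nontrivial linear relation among the $g_a$ is $g_1+\dots+g_5=0$.

- The graph is connected, 5-regular and triangle-free, and it contains a 5-cycle.
- Translations act transitively on it by automorphisms.
- Each eigenvalue of $A$ is a sum of five signs, so $A$ is invertible.
- The vertices distinct from and not adjacent to $k$ are the ten points $k+g_a+g_b$, $a<b$. Two of them are adjacent when their index pairs are disjoint. They thus induce the Petersen graph, which is connected and contains a 5-cycle.

We also use an elementary fact.

$(\ast)$ *If a connected graph has an odd cycle and $c_i+c_j=0$ on every edge, then $c=0$.*

Put $\mu_i(y)=y_i(Ay)_i$, so that

$$\mu(y)\cdot c=\sum_{\text{edges }ij}(c_i+c_j)y_iy_j. \tag{4.1}$$

Recall that square-free monomials are linearly independent as functions on $\{\pm1\}^{16}$.

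**Lemma 4.1.** *If $K$ is a $16\times16$ matrix and $\mu(y)\cdot Ky$ agrees with a linear function on $\{\pm1\}^{16}$, then $K$ is diagonal.*

*Proof.* By (4.1),

$$\mu(y)\cdot Ky=\sum_{\text{edges }ij}\ \sum_k(K_{ik}+K_{jk})y_iy_jy_k.$$

Terms with $k\in\{i,j\}$ are linear on the cube. So the total coefficient of each monomial with three distinct indices is zero.

If $ij$ is an edge and $k$ is adjacent to neither end, this gives $K_{ik}+K_{jk}=0$. Applying $(\ast)$ to the Petersen graph, we get $K_{ik}=0$ for all distinct nonadjacent $i,k$.

Now let $j,k$ be distinct neighbors of $i$. They are not adjacent, so the coefficient of $y_iy_jy_k$ reduces to $K_{ij}+K_{ik}$. Since $i$ has at least three neighbors, $K_{ij}=0$ for each of them. ∎

Let

$$V=\{v=(y,z)\in\{\pm1\}^{32}:y^TAy=z^TAz\},\qquad\lambda_v=\tfrac1{32}\mathbf 1+(\mu(y),-\mu(z)).$$

For $v\in V$ we have $q(v)=1$ and $Q(v)=0$. The Jacobian

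$$DQ(v)=2\operatorname{diag}(v)-\mathbf 1\nabla q(v)^T$$

has rank at least $31$ and annihilates $v$, so its kernel is $\mathbb Rv$. Since $(\lambda_v)_i=v_i\partial_iq(v)/2$,

$$\lambda_v\cdot\mathbf 1=1,\qquad\lambda_v^TDQ(v)=0. \tag{4.2}$$

Changing the sign of $y$ or of $z$ preserves $V$ and $\lambda_v$. The set $V$ contains all sign vectors $(y,\pm y)$, so it spans $\mathbb R^{32}$.

As $Q$ is quadratic, $DQ(u)v=DQ(v)u$. If $DQ(u)=0$, then $u$ is parallel to every $v\in V$, so $u=0$. Thus $u\mapsto DQ(u)$ is a linear isomorphism onto a space of matrices, which we call $\mathcal T$.

**Lemma 4.2.** *(i) If $\lambda_v\cdot c=0$ for all $v\in V$, then $c=0$.*

*(ii) If a $32\times32$ matrix $L$ satisfies $\lambda_v\cdot Lv=0$ for all $v\in V$, then $L\in\mathcal T$.*

*Proof.* Let $\Pi$ be the permutation matrix of any graph automorphism. For every sign vector $y$ we have $(y,\Pi y)\in V$ and $\mu(\Pi y)=\Pi\mu(y)$.

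(i) Write $c=(c',c'')$. Then

$$\tfrac1{32}\mathbf 1\cdot c+\mu(y)\cdot(c'-\Pi^Tc'')=0$$

on the cube. By (4.1) and $(\ast)$, $\mathbf 1\cdot c=0$ and $c'=\Pi^Tc''$ for all $\Pi$. By transitivity all entries of $c$ are equal, so $c=0$.

(ii) Changing the sign of $z$ shows that $\lambda_v\cdot L(y,0)$ and $\lambda_v\cdot L(0,z)$ vanish separately. Write $L(y,0)=(L_1y,L_2y)$, and put $\ell(y)=\mathbf 1\cdot(L_1+L_2)y/32$. Taking $z=\Pi y$ gives

$$\ell(y)+\mu(y)\cdot(L_1-\Pi^TL_2)y=0.$$

By Lemma 4.1, $L_1-\Pi^TL_2=\operatorname{diag}(d)$ for some $d$, and the identity becomes $\ell(y)+d^TAy=0$. Since $A$ is invertible, $d$ does not depend on $\Pi$. Hence $\Pi^TL_2=L_2$ for all $\Pi$. So all rows of $L_2$ are equal, and $L_1=L_2+\operatorname{diag}(d)$.

The same argument applies to $L(0,z)$ with $y=\Pi z$. Therefore $L$ is a diagonal matrix plus a matrix with equal rows, and we can write $L=DQ(u)+\mathbf 1\kappa^T$ with $u,\kappa\in\mathbb R^{32}$. By (4.2),

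$$0=\lambda_v\cdot Lv=\lambda_v\cdot DQ(v)u+\kappa\cdot v=\kappa\cdot v\qquad(v\in V).$$

Thus $\kappa=0$. ∎

We now attach a scalar to each ray. For $v\in V$ and $\Psi\in C^1(\mathbb B_6;\mathbb R^{32})$, consider the equation

$$\Psi(v+w)=\gamma\mathbf 1,\qquad w\perp v,\quad\gamma\in\mathbb R.$$

Note that $|v|<6$. At $(\Psi,w,\gamma)=(Q,0,0)$ the linearization in $(w,\gamma)$ is $DQ(v)w-\gamma\mathbf 1$, which is invertible by (4.2).

The implicit function theorem gives a continuously differentiable solution, with $\gamma=\Gamma_v(\Psi)$, on an open neighborhood $\mathcal N$ of $Q$ in $C^1(\mathbb B_6;\mathbb R^{32})$. We use the same $\mathcal N$ for all $v\in V$. By (4.2),

$$\Gamma_v(Q+E)=\lambda_v\cdot E(v)+o(\|E\|_1). \tag{4.3}$$

If $\Gamma_v(\Psi)=0$, then $\Psi$ has a zero in $\mathbb B_6$.

**Proposition 4.1.** *There is $\eta>0$ such that every $\Psi\in C^2(\mathbb B_{12};\mathbb R^{32})$ satisfying*

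$$\|\Psi-Q\|_2<\eta,\qquad\sigma(v)\Gamma_v(\Psi)>0\quad\text{for all }v\in V \tag{4.4}$$

*has a zero in $\mathbb B_{12}$.*

*Proof.* Suppose that zero-free maps $\Psi_k$ satisfy the sign conditions and converge to $Q$ in $C^2(\mathbb B_{12})$.

*Step 1: centering and scaling.* Let $\pi$ be the orthogonal projection of matrices onto $\mathcal T$. The maps $a\mapsto\pi D\Psi_k(a)$ converge uniformly to the isomorphism $a\mapsto DQ(a)$. By Brouwer's theorem they have zeros $a_k\to0$. Put

$$c_k=\Psi_k(a_k),\qquad J_k=D\Psi_k(a_k),\qquad s_k=\max\{|J_k|,|c_k|^{1/2}\}.$$

Then $J_k\perp\mathcal T$ and $s_k\to0$. Also $s_k>0$, because $c_k\ne0$. Passing to a subsequence, we may assume that

$$(J_k/s_k,\ c_k/s_k^2)\to(L,c)\ne(0,0),\qquad L\perp\mathcal T.$$

For $0<t\le1$ and $x\in\mathbb B_6$, Taylor's formula gives

$$\Psi_{k,t}(x):=t^{-2}\Psi_k(a_k+tx)=Q(x)+\frac{J_kx}t+\frac{c_k}{t^2}+E_{k,t}(x). \tag{4.5}$$

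The remainder and its first derivative vanish at $0$, and its second derivative is $(D^2\Psi_k-D^2Q)(a_k+tx)$. Hence $\sup_t\|E_{k,t}\|_1\to0$.

*Step 2: a ray with the wrong sign.* If $L\ne0$, then $L\notin\mathcal T$, and Lemma 4.2 gives $v\in V$ with $\lambda_v\cdot Lv\ne0$. Replacing $v$ by $-v$ preserves $\lambda_v$ and $\sigma(v)$. So we may assume that $\sigma(v)\lambda_v\cdot Lv<0$.

If $L=0$, then $c\ne0$, and Lemma 4.2 gives $v=(y,z)\in V$ with $\lambda_v\cdot c\ne0$. Replacing $y$ by $-y$ preserves $\lambda_v$ and reverses $\sigma(v)$. So we may assume that $\sigma(v)\lambda_v\cdot c<0$.

Put $Q_T(x)=Q(x)+Lx/T+c/T^2$. In both cases (4.3) gives $\sigma(v)\Gamma_v(Q_T)<0$ for all large $T$.

*Step 3: the sign change.* For $t\ge Ts_k$ we have $|J_k|/t\le1/T$ and $|c_k|/t^2\le1/T^2$. By (4.5) we can therefore fix $T$ as in Step 2 so large that $\Psi_{k,t}\in\mathcal N$ for all $t\in[Ts_k,1]$ and all large $k$. Since $\Psi_{k,Ts_k}\to Q_T$ in $C^1$, we have $\sigma(v)\Gamma_v(\Psi_{k,Ts_k})<0$ for large $k$.

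Join $\Psi_k$ to $\Psi_{k,1}$ by the maps $\Psi_k(\tau a_k+\cdot)$, $0\le\tau\le1$. Continue along $\Psi_{k,t}$ as $t$ decreases to $Ts_k$. For large $k$ this is a continuous path in $\mathcal N$, and $\Gamma_v$ changes sign along it. So some map on the path has a zero. That map is a translated and rescaled restriction of $\Psi_k$, a contradiction. ∎

*Proof of Theorem 4.3.* For $v\in V$ we have $\Phi(v)=\delta\sigma(v)\mathbf 1$. For small $\delta\in(0,1)$ it follows that $\Gamma_v(\Phi)=\delta\sigma(v)$, and that $\Phi$ satisfies (4.4).

The conditions (4.4) are open. Fix $\rho>0$. If $\Psi$ is close enough to $\Phi$ in $C^2(\mathbb B_{12\rho})$, then by homogeneity $\rho^{-2}\Psi(\rho\,\cdot)$ satisfies them too. So $\Psi$ has a zero in $\mathbb B_{12\rho}$. This proves stability.

If $\Phi(x)$ is a multiple of $\mathbf 1$, then all $x_i^2$ are equal. So $x=tv$ with $t\ge0$ and $v=(y,z)\in\{\pm1\}^{32}$, and

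$$\Phi(tv)=t^2\psi(v)\mathbf 1,\qquad\psi(v)=z^TAz-y^TAy+\delta y_1z_1.$$

The number $\psi(v)$ differs from an integer by $\pm\delta$, so it is nonzero. Hence the origin is the only zero.

By homogeneity, the index is the signed number of preimages of $\mathbf 1$. These are the points $v/\sqrt{\psi(v)}$ with $\psi(v)>0$. The determinant formula for a rank-one update and Euler's identity give

$$\det D\Phi(v)=2^{32}\big(1-q(v)+\delta\sigma(v)\big)\prod_iv_i=2^{32}\psi(v)\prod_iv_i.$$

The index is therefore

$$\sum_{\psi(v)>0}\ \prod_iv_i=\frac12\sum_{v\in\{\pm1\}^{32}}\operatorname{sign}\psi(v)\prod_iv_i.$$

Outside $V$, exchanging $y$ and $z$ reverses the sign of $\psi$ and preserves $\prod_iv_i$. On $V$, replacing $y$ by $-y$ does the same, because $16$ is even. So the sum is zero. ∎

Theorems 4.1 and 4.3, together with Lemma 2.1 and Section 3, have the following consequence.

**Corollary 4.1.** *Let $\mathcal X=[-1,1]^{32}$, and consider any law in $\mathcal P_2$ with mean $(\bar f,\Phi,\mathbf 1)$. The only feasible point of (1.1) is the origin, and it has index $0$. Yet for every $\epsilon>0$, except with exponentially small probability, problem (1.2) is feasible, its optimal solutions lie in $\mathbb B_\epsilon$, and $|U_N-\bar f(0)|\le\epsilon$, where $U_N$ is formed with $r=2$. Under the same law, every upper bound that is valid over $\mathcal P_1$ equals $+\infty$ with probability at least $1-\alpha$, at every sample size.*

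If the objective is identically zero, every feasible point is weakly stationary with zero multipliers. Corollary 4.1 then gives exponential convergence of weak stationary points, although the matrix assumed nonsingular in [16, Theorem 3.1] is the zero matrix.

## 5. The Effect of Higher Derivatives

We finally show that each inequality $\vartheta_{r-1}\ge\vartheta_r$ can be strict, even under LSC.

**Theorem 5.1.** *For every $r\ge1$ there are $n>4$ and a $C^\infty$ map $\Phi:\mathbb R^n\to\mathbb R^4$ whose only zero is the origin, and for which this zero is $C^r$-stable but not $C^{r-1}$-stable. Consequently, for $\mathcal X=[-1,1]^n$ and any smooth $f$, the data $h=(f,\Phi,\mathbf 1)$ satisfy*

$$\vartheta_r(h)=\vartheta(h)=f(0),\qquad\vartheta_{r-1}(h)=+\infty.$$

The proof compares a space of polynomials without common real roots with a path space, a comparison studied in [9]. We use three theorems of Serre [19, Chapter 9].

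- The homotopy groups of a simply connected finite complex are finitely generated.
- A map of simply connected spaces which is an isomorphism on rational homotopy groups is an isomorphism on rational cohomology.
- The groups $\pi_j(S^3)$ are finite for $j>3$.

*Proof. Step 1: a homotopy class.* Consider pairs $(p,w)$, where $p$ is a monic real polynomial of degree $r$ and $w$ is a triple of real polynomials of degree less than $r$. Let $\mathcal U\subset\mathbb R^{4r}$ be the set of pairs for which the four polynomials have no common real root.

The complement of $\mathcal U$ is closed and semialgebraic. It has codimension at least $3$, since a common root imposes four conditions and contributes one parameter. Thus $\mathcal U$ is simply connected and has the homotopy type of a finite complex.

Let $\Omega$ be the space of paths $[-\infty,\infty]\to S^3$ from $((-1)^r,0)$ to $(1,0)$, so that $\pi_k(\Omega)=\pi_{k+1}(S^3)$. Normalization defines a continuous map

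$$\iota:\mathcal U\to\Omega,\qquad\iota(p,w)=(p,w)/|(p,w)|.$$

Fix $p$ with simple real roots $y_1,\dots,y_r$, and fix $e\in S^2$. For $\omega\in S^2$, determine $w$ by $w(y_1)=\omega$ and $w(y_j)=e$ for $j>1$. The resulting map $S^2\times[-\infty,\infty]\to S^3$ takes the value $(0,-e)$ exactly once, with nonsingular derivative. So this family represents a generator of $\pi_2(\Omega)=\mathbb Z$, and $\pi_2(\mathcal U)$ has positive rank.

Suppose that all $\pi_k(\mathcal U)$, $k\ge3$, were finite. Then $\mathcal U$ would have the rational cohomology of the Eilenberg–MacLane space $K(\pi_2(\mathcal U),2)$, which is nonzero in every even degree. This is impossible for a finite complex.

Hence $\pi_k(\mathcal U)$ is infinite for some $k\ge3$, whereas $\pi_k(\Omega)$ is finite. We can therefore choose a smooth map

$$\zeta:S^k\to\mathcal U,\qquad\zeta(\omega)=(p_\omega,w_\omega),$$

which is not null-homotopic, while $\iota\circ\zeta$ is null-homotopic.

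*Step 2: the map $\Phi$.* Let $n=k+2$. For $x\in\mathbb R^{k+1}\setminus\{0\}$ and $y\in\mathbb R$, put $\omega=x/|x|$ and $s=e^{-1/|x|}$, and define

$$\Phi(x,y)=s^r\big(p_\omega(y/s),\,w_\omega(y/s)\big),\qquad\Phi(0,y)=(y^r,0).$$

The coefficients of $y^j$, $j<r$, vanish to infinite order at $x=0$. So $\Phi$ is smooth, and its derivatives of order less than $r$ vanish at the origin, which is its only zero.

The map $\Phi/|\Phi|$ extends continuously to $\mathbb B_1\times[-\infty,\infty]$ with the origin removed. On the boundary of this cylinder it is given by $\iota\circ\zeta$, up to a rescaling of $y$, and so is null-homotopic. Hence the zero is not essential. By Lemma 2.2 it is not $C^{r-1}$-stable.

*Step 3: $C^r$-stability.* Given $\epsilon>0$, choose $\rho\in(0,\epsilon]$ so that all roots of $\Phi_1(x,\cdot)$ have modulus less than $\epsilon$ for $|x|\le\rho$. Put $I=[-\epsilon,\epsilon]$. Suppose that there are zero-free maps arbitrarily $C^r$-close to $\Phi$ on $\mathbb B_\rho\times I$.

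Approximate a sufficiently close one by a polynomial map. Use a cutoff in $x$ to join it to $\Phi$ over $\rho/2\le|x|\le\rho$, where $|\Phi|$ is bounded away from zero. This gives a zero-free map $\Psi=(\Psi_1,\Psi')$ which equals $\Phi$ for $|x|=\rho$, is polynomial in $y$ with coefficients continuous in $x$, and satisfies

$$\partial_y^r\Psi_1>0\ \text{ on }\mathbb B_\rho\times I,\qquad\Psi_1(x,\epsilon)>0,\qquad(-1)^r\Psi_1(x,-\epsilon)>0. \tag{5.1}$$

For $x\in\mathbb B_\rho$, let $\mathcal K(x)$ consist of the pairs $(p,w)$, of the degrees specified in Step 1, such that

- $p$ has the same sign and zeros as $\Psi_1(x,\cdot)$ on $I$, and has no real root outside $I$;
- $w=\Psi'(x,\cdot)$ at the real roots of $p$.

This is a convex subset of $\mathcal U$. We claim that $\mathcal K$ has a continuous selection near each $x_0\in\mathbb B_\rho$.

By Rolle's theorem and (5.1), $\Psi_1(x_0,\cdot)$ has $d\le r$ roots in $I$, counted with multiplicity. They are interior, and $r-d$ is even. For $x$ near $x_0$, let $p_x^0$ be the monic polynomial whose roots are the $d$ complex roots of $\Psi_1(x,\cdot)$ near these. By Rouché's theorem its coefficients are continuous in $x$, and they are real. The quotient $\Psi_1(x,\cdot)/p_x^0$ is positive on $I$.

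Take $p=p_x^0\,(1+y^2)^{(r-d)/2}$, and let $w$ be the remainder of $\Psi'(x,\cdot)$ on division by $p_x^0$. This is the required local selection.

A partition of unity now gives a continuous selection $\mathbb B_\rho\to\mathcal U$ of $\mathcal K$. For $|x|=\rho$ we also have $\Phi(x,\cdot)\in\mathcal K(x)$. By convexity, the map $x\mapsto\Phi(x,\cdot)$ on this sphere is null-homotopic in $\mathcal U$. But it is $\zeta$ followed by a rescaling homeomorphism of $\mathcal U$, a contradiction.

Thus the zero is $C^r$-stable. The assertion about stable values follows from Lemma 2.1. ∎

The impossibility statements above concern bounds that are valid over the whole of $\mathcal P_r$. Further knowledge of the integrands may allow more. We have not given an efficient method for computing $U_N$, and we do not know the smallest dimension in which the conclusion of Theorem 4.3 can hold.
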